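# Best-Response Dynamics with Nearly Optimal Iteration Complexity in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-response (BR) dynamics find Nash policies in Markov potential games by letting agents improve one at a time. For $N$ agents, effective horizon $H$ and potential range $D$, Chen, Zeng, Doan and Zhang bound the time for maximum-gain BR to reach an $\epsilon$-Nash policy by $O(H^2D/\epsilon^2)$ iterations, each of which evaluates $N$ policies. We give a variant that needs $O\big(\frac{HD}{\epsilon}\log\frac{4D}{\epsilon}\big)$ policy evaluations in total. The bound does not depend on the number of agents, states or actions, on distribution mismatch, or on a suboptimality gap. An oracle lower bound matches it up to the logarithm. We also prove a mismatch-free finite-time rate for thresholded round-robin BR with one step per turn, by assembling the output from different iterates at different states. Both results yield welfare guarantees in smooth games.

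## 1 INTRODUCTION

In a *Markov potential game* (MPG), one function records the effect of every unilateral change of policy (Leonardos et al., 2021; Zhang et al., 2021). The class includes all games with a shared reward. This paper asks how many policy evaluations are needed to find an approximate Nash policy, and how well the agents cooperate along the way.

Chen et al. study this question for unilateral BR dynamics. In their Theorem 1, every agent runs $O(H^2/\epsilon)$ trial steps of natural policy gradient (NPG), and only the agent with the largest gain keeps its update. This gives $O(H^2D/\epsilon^2)$ iterations and $O(NH^2D/\epsilon^2)$ evaluations. For round-robin selection they give an asymptotic guarantee, and leave finite-time rates and suboptimality bounds open.

The difficulty is that a profitable deviation may pass through many rarely visited states. Gradient analyses pay for this with a distribution mismatch coefficient. BR analyses pay by solving a separate Markov decision process (MDP) for each agent. We avoid both costs by observing that deviations by *different agents at different states* still form a product policy. A single MDP therefore dominates all $N$ best-response problems.

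With $\ell=\log(4D/\epsilon)$, our contributions are as follows.

1) Section 4 introduces maximum-gain BR with memory. Theorem 1 shows that all but $O(HD\ell/\epsilon)$ of its iterates are $\epsilon$-Nash, and that its cumulative Nash gap over $T$ iterations is $O(HD\log T)$. An iteration uses one evaluation, together with one-step lookaheads from remembered policies.

2) Theorem 2 dispenses with these lookaheads and uses one improvement step per turn. It finds an $\epsilon$-Nash policy in $O(H^2D^2\ell/\epsilon^2)$ rounds, under either round-robin or state-wise selection.

3) Section 5.2 proves lower bounds of $\Omega(HD/\epsilon)$ iterations and $\Omega(NHD/\epsilon)$ single-agent queries. They hold for all randomized algorithms, at any positive oracle tolerance.

4) Section 5.3 bounds the number of poorly cooperating iterates in smooth MPGs, independently of the initial potential.

Our upper bounds concern modified dynamics. They do not assert faster convergence of constant-step softmax updates.

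## 2 RELATED WORK

**Policy gradient convergence in MPGs.** Table 1 lists the closest rates. There $\kappa$ is a mismatch coefficient, $A_{\max}$ is the largest number of actions, $\phi_{\max}$ bounds the one-step potential, and $c$ bounds from below the probability of greedy actions along the trajectory. The bounds of Ding et al. (2022) and Alatur et al. (2024) correspond to a cumulative Nash gap of order $\sqrt T$. These methods, like the bandit methods of Etesami (2026), are independent learning rules. Maximum-gain selection, including ours, needs coordination.

Table 1: Policy evaluations needed to find an $\epsilon$-Nash policy.

| Method | Evaluations |
|---|---|
| Ding et al. (2022), shared rewards in $[0,1]$ | $O(\kappa NA_{\max}H^4/\epsilon^2)$ |
| Alatur et al. (2024) | $O(\kappa\sqrt N\phi_{\max}^2H^4/(c\epsilon^2))$ |
| Sun et al. (2023) | $O(1/\epsilon)$, with a gap-dependent constant and a burn-in |
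| Chen et al., NPG version | $O(NH^2D/\epsilon^2)$ |
| Coordinate ascent with policy iteration | $O(NHD\ell/\epsilon)$ |
| **Theorem 1**, with lookaheads | $O(HD\ell/\epsilon)$ |
| **Theorem 2**, state-wise, without lookaheads | $O(H^2D^2\ell/\epsilon^2)$ |
| **Theorem 3**, lower bound | $\Omega(HD/\epsilon)$ |

**BR dynamics.** The coordinate ascent method of Song et al. (2021) computes a best response for every agent and accepts one with a large gain. It was developed for episodic games with samples. Using policy iteration as its inner solver gives the fifth row of Table 1, also when agents are taken cyclically and small gains are rejected. We regard that bound as known. Theorem 1 removes its factor $N$.

Bertsekas (2021) studies agent-by-agent policy improvement, and Guo et al. (2023) update the single most profitable agent–state pair. Rejecting small improvements is a classical device (see Awerbuch et al., 2008). In normal-form potential games, Dewasurendra and Jayawardhana (2026) obtain an $O(1/\epsilon^2)$ rate for lazy alternating regret matching$^+$, while Anagnostides et al. (2026) prove exponential lower bounds for follow-the-regularized-leader.

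**Techniques.** We use the standard contraction analysis of policy iteration (Puterman, 1994) and the smoothness argument of Roughgarden (2015). Responses to remembered play appear in Young (1993). Policy switching (Chang et al., 2004) combines policies by maximizing their values at each state. Our stitching rule instead minimizes an upper bound on what a deviator can earn. The lower bound combines combination-lock MDPs with the progressive disclosure argument used in optimization (see Carmon et al., 2020).

## 3 PRELIMINARIES

A finite Markov game has states $\mathcal S$, joint actions $\mathcal A=\prod_{i=1}^N\mathcal A^i$, transitions $P$, nonnegative rewards $r^i$, discount $\gamma\in[0,1)$ and initial distribution $\mu$. Put $H=1/(1-\gamma)$. All policies are stationary product policies. Agent $i$'s discounted value is $V^i_\pi$. Its advantage for $a\in\mathcal A^i$, averaged over the others' actions, is $A^i_\pi(s,a)$. For $v\in\mathbb R^{\mathcal S}$, write $v(\mu)=\sum_s\mu(s)v(s)$. Vector inequalities are statewise.

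**Definition 1** (Markov potential game). The game is an MPG if some $\phi:\mathcal S\times\mathcal A\to\mathbb R$ has discounted value $\Phi_\pi$ satisfying
$$V^i_{\bar\pi^i,\pi^{-i}}(s)-V^i_\pi(s)=\Phi_{\bar\pi^i,\pi^{-i}}(s)-\Phi_\pi(s)\quad\text{for all }i,s,\pi,\bar\pi^i. \tag{1}$$

Fix $D>0$ such that $\Phi_\pi(s)-\Phi_{\pi'}(s)\le D$ for all $s,\pi,\pi'$. The range $\Phi_{\max}-\Phi_{\min}$ used by Chen et al. is one such bound. For shared rewards in $[0,1]$, one can take $D=H$. Throughout, $0<\epsilon\le D$.

**Definition 2** ($\epsilon$-Nash policy). Let $\texttt{Nash-gap}(\pi)=\max_{i,\bar\pi^i}\big[V^i_{\bar\pi^i,\pi^{-i}}(\mu)-V^i_\pi(\mu)\big]$. A policy is $\epsilon$-Nash if its gap is at most $\epsilon$.

For a distribution $x$ over joint actions, define the *lookahead*
$$q_v(s,x)=\mathbb E_{a\sim x}\Big[\phi(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s')\Big].$$
Let $\pi^{i\to a}(s)$ be $\pi(s)$ with its $i$th factor replaced by the point mass at $a$. Then
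$$A^i_\pi(s,a)=q_{\Phi_\pi}(s,\pi^{i\to a}(s))-\Phi_\pi(s). \tag{2}$$
To see this, apply (1) to the deviation that plays $a$ at $s$ and changes nothing else. By the performance difference identity, the two sides of (1) are the two sides of (2), each multiplied by the deviation's discounted number of visits to $s$. That number is at least one.

An *evaluation* of $\pi$ supplies $\Phi_\pi$ and all the advantages $A^i_\pi$. Like one iteration of simultaneous NPG, it solves the Bellman equations of a single joint policy. Section 6 shows that $\phi$ need not be known.

We use the usual comparison principle. If $F$ is a monotone contraction with fixed point $v^*$, then $Fv\ge v$ implies $v^*\ge Fv$, and $Fv\le v$ implies $v^*\le v$. Both follow by iterating $F$. In particular,
$$q_{\Phi_\pi}(s,\pi'(s))\ge\Phi_\pi(s)\ \ \forall s\quad\Longrightarrow\quad\Phi_{\pi'}(s)\ge q_{\Phi_\pi}(s,\pi'(s))\ \ \forall s. \tag{3}$$

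## 4 DYNAMICS IN MPGs

Both dynamics below start from an arbitrary policy. We abbreviate $\Phi_{\pi_t}$ to $\Phi_t$ and $q_{\Phi_t}$ to $q_t$.

**Maximum gain with memory.** Fix a memory length $m\in\{1,2,\dots,\infty\}$ and a tolerance $\delta\ge0$. At iteration $t$, the candidates at state $s$ are the unilateral deviations from the last $m$ policies:
$$C_t(s)=\big\{\pi_u^{i\to a}(s):\ 0\le u\le t,\ t-u<m,\ i\le N,\ a\in\mathcal A^i\big\}.$$
Evaluate $\pi_t$, and at each state choose a product distribution $\pi_{t+1}(s)$ with
$$q_t(s,\pi_{t+1}(s))\ge\max\Big\{\Phi_t(s),\ \max_{x\in C_t(s)}q_t(s,x)-\delta\Big\}. \tag{4}$$
Since $\pi_t(s)$ is a mixture of candidates, the best candidate satisfies (4) with $\delta=0$. Different states may select different agents and different remembered policies. All candidates are scored with the same vector $\Phi_t$.

**One-step BR with stitching.** Given a threshold $\tau$, agent $i$ is *eligible* at $s$ if $\max_aA^i_\pi(s,a)>2\tau$. It *moves* at $s$ by replacing $\pi^i(s)$ with any distribution $p$ such that $\sum_ap(a)A^i_\pi(s,a)>\tau$. A *round* follows one of two selection rules.

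- *Round robin.* For $i=1,\dots,N$, evaluate the current policy and let agent $i$ move wherever it is eligible.
- *State-wise.* Evaluate the current policy once. At each state with an eligible agent, let exactly one such agent move.

An *epoch* has $R=\lceil3H\ell\rceil$ rounds. Define
$$c_r=\frac\epsilon2\Big(1-\frac1{3H}\Big)^{r-R},\qquad\tau_r=\frac{c_r}{3H}. \tag{5}$$
Round $r=0,\dots,R-1$ uses threshold $\tau_r$ and takes $\pi_r$ to $\pi_{r+1}$. If $\Phi_R(\mu)-\Phi_0(\mu)>\epsilon^2/(12HD)$, start a new epoch from $\pi_R$. Otherwise, stop and return the *stitched policy*
$$\hat\pi(s)=\pi_{r(s)}(s),\qquad r(s)\in\arg\min_{0\le r\le R}\big(\Phi_r(s)+c_r\big). \tag{6}$$
Under round robin, an agent needs only its own advantages and a shared clock to move. Stopping and stitching also require a shared record of the potential increments.

## 5 CONVERGENCE ANALYSIS

### 5.1 Convergence of BR to Nash

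Both analyses use a *pooled* best response, in which the deviating agent may depend on the state:
$$(\mathcal T_\pi v)(s)=\max_i\max_{a\in\mathcal A^i}q_v(s,\pi^{i\to a}(s)).$$
This operator is monotone and satisfies $\mathcal T_\pi(v+b)=\mathcal T_\pi v+\gamma b$ for constants $b$, so it is a contraction. Let $W_\pi$ be its fixed point, and put $G(\pi)=W_\pi(\mu)-\Phi_\pi(\mu)$.

**Lemma 1** (Proof in Appendix A.1). *Every policy satisfies $0\le W_\pi-\Phi_\pi\le D$ and $\texttt{Nash-gap}(\pi)\le G(\pi)$.*

While a policy stays in memory, the iterates catch up geometrically with its pooled best response.

**Lemma 2** (Proof in Appendix A.2). *Under (4), $\Phi_t$ is nondecreasing. For all integers $u\ge0$ and $0\le k\le m$,*
$$G(\pi_u)\le\Phi_{u+k}(\mu)-\Phi_u(\mu)+\gamma^k\|W_{\pi_u}-\Phi_u\|_\infty+H\delta.$$

**Theorem 1** (Proof in Appendix A.3). *Let $K=\lceil H\log(4D/\epsilon)\rceil$, and run (4) in any MPG with $m\ge K$ and $\delta\le\epsilon/(4H)$.*

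*(a) At most $2KD/\epsilon$ iterates fail to be $\epsilon$-Nash. The first $\pi_u$ with $\Phi_{u+K}(\mu)-\Phi_u(\mu)\le\epsilon/2$ is $\epsilon$-Nash, and the number of iterations needed to identify it is at most*
$$\frac{3KD}{\epsilon}=O\Big(\frac{D}{(1-\gamma)\epsilon}\log\frac{4D}\epsilon\Big).$$

*(b) If $m=\infty$ and $\delta=0$, then for every $T\ge1$,*
$$\sum_{t<T}\texttt{Nash-gap}(\pi_t)\le D(H\log T+2).$$
*If also $\mu_{\min}=\min_s\mu(s)>0$, the sum over all $t$ is at most $2D\lceil H\log(2/\mu_{\min})\rceil$.*

The dynamics in part (b) has no parameters to tune.

We turn to round robin. Some safeguard, such as a threshold, is needed for a rate independent of the size of the game, even when best responses are exact. The following simple example is in the spirit of the slow-convergence results of Awerbuch et al. (2008).

**Proposition 1** (Proof in Appendix A.4). *For every $T\ge1$, there are a three-agent normal-form game with a shared reward in $[0,1]$ and an initial profile from which the first $T$ iterates of exact round-robin BR all have Nash gap at least $1/2$.*

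Thresholds and stitching give such a rate with one step per turn.

**Theorem 2** (Proof in Appendix A.5). *In any MPG, under either selection rule, one-step BR with stitching returns an $\epsilon$-Nash policy. The number of rounds is at most*
$$R\Big\lceil\frac{12HD^2}{\epsilon^2}\Big\rceil=O\Big(\frac{H^2D^2}{\epsilon^2}\log\frac{4D}\epsilon\Big).$$

There need not be a round in which all states have small advantages. Rule (6) selects a suitable round for each state, and schedule (5) makes these choices compatible in one Bellman inequality.

For shared rewards in $[0,1]$, state-wise selection uses $O(H^4\ell/\epsilon^2)$ evaluations. Relative to Ding et al. (2022), this replaces the factor $\kappa NA_{\max}$ by a logarithm, using the same information from each evaluation. It improves on coordinate ascent when $N\gg HD/\epsilon$.

### 5.2 Optimality of the Rate

A *query* is a triple $(\pi,\rho,i)$ of two policies and an agent. For every $s$ and $a\in\mathcal A^i$, a $\xi$-accurate oracle returns
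$$\Phi_\pi(s),\qquad d^\pi_\mu(s)=\sum_t\gamma^t\Pr\nolimits^\pi_\mu(s_t=s),\qquad q_{\Phi_\pi}(s,\rho^{i\to a}(s)),$$
each with error at most $\xi$. Errors may depend on earlier queries. Taking $\rho=\pi$ gives the quantities that determine agent $i$'s policy gradient and NPG. An *iteration* is a batch of queries chosen from the previous answers. The model thus covers simultaneous gradient ascent, the dynamics of Chen et al., and those of Section 4.

**Theorem 3** (Proof in Appendix A.6). *Let $N\ge2$, $\gamma\in[1/2,1)$, $\epsilon\le D/128$ and $\xi>0$. Consider a randomized algorithm that makes at most $B<\infty$ queries. Suppose that*

- *it uses fewer than $2^{-9}HD/\epsilon$ iterations, or*
- *$B\le2^{-14}NHD/\epsilon$.*

*Then there are a shared-reward game with values in $[0,D]$ and full-support $\mu$, and a $\xi$-accurate oracle, for which its output is $\epsilon$-Nash with probability at most $1/3$. If all queried policies are deterministic, the oracle can be exact.*

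The game has $O(NHD/\epsilon)$ states. The number of actions per agent is polynomial in $N$, $H$, $D/\epsilon$, $(1+D)/\xi$ and $B$. The version of (4) in Section 6 that stores one policy attains both bounds up to a factor $O(\ell)$, whenever $\xi\le\epsilon/(32H)$. So the agents can share their policy evaluations, but the number of single-agent queries must still grow linearly in $N$.

### 5.3 Suboptimality in Smooth MPGs

Write $V_\pi=\sum_iV^i_\pi$ and $V^*=\max_\pi V_\pi(\mu)$. Following Chen et al., a game is *$(\alpha,\beta)$-smooth*, for $\alpha,\beta\ge0$, if $\sum_iV^i_{\bar\pi^i,\pi^{-i}}\ge\alpha V_{\bar\pi}-\beta V_\pi$ for all $\pi,\bar\pi$. Assume $\alpha V^*>0$. For $\sigma>0$, set
$$w=\frac{\alpha V^*}{(1+\beta)(1+\sigma)},\qquad\epsilon_\sigma=\frac{\sigma(1+\beta)w}{N}.$$
Call $\pi$ *poor* if $V_\pi(\mu)<w$. The proof below shows that no policy is poor when $\epsilon_\sigma>D$, so assume $\epsilon_\sigma\le D$.

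**Theorem 4** (Proof in Appendix A.7). *Consider an $(\alpha,\beta)$-smooth MPG.*

*(a) Dynamics (4) with $m=\infty$ and $\delta=0$ satisfies*
$$\sum_{t<T}\Big(\frac{\alpha V^*}{1+\beta}-V_{\pi_t}(\mu)\Big)_+\le\frac{ND(H\log T+2)}{1+\beta}.$$

*(b) If also $0\le\Phi_\pi(\mu)\le V_\pi(\mu)$ for all $\pi$, its total number of poor iterates is at most*
$$\Big\lceil H\log\frac{4D}{\epsilon_\sigma}\Big\rceil\Big\lceil\frac{2N}{\sigma(1+\beta)}\Big\rceil.$$

*(c) For any $\epsilon\le\epsilon_\sigma$, the policy returned in Theorem 2 is not poor.*

The condition in (b) follows from Assumption 2 of Chen et al. Their Theorem 4 counts complete best responses and grows with $\log(\Phi_{\max}/\Phi_0(\mu))$. Part (b) counts individual evaluations and is uniform over initial policies. Part (c) gives a finite-time welfare guarantee under round-robin selection.

## 6 PRACTICAL ALGORITHMS

**Softmax steps.** For a positive distribution $p$ and scores $f$, let $p_\eta\propto p\,e^{\eta f}$. With advantages as scores, this is the softmax NPG update. Nonnegativity of $\mathrm{KL}(p_\eta\|p)$ gives
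$$\langle p_\eta,f\rangle\ge\frac1\eta\log\sum_ap(a)e^{\eta f(a)}\ge\max_af(a)-\frac{\log(1/p_{\min})}\eta.$$
Hence one NPG step with $\eta\ge\log(1/p_{\min})/\tau$ is a valid move in Theorem 2. For (4) with $\delta>0$, find the best pair $(u,i)$ and apply the step to $\pi_u^i(s)$, with lookahead scores and $\eta\ge\log(1/p_{\min})/\delta$. Accept the resulting product distribution if its lookahead exceeds $\Phi_t(s)$. Adaptive steps of this kind appear in Khodadadian et al. (2021).

**One stored policy.** To find an $\epsilon$-Nash policy, it suffices to take candidates only from $\pi_u$ with $u=K\lfloor t/K\rfloor$, keeping $\pi_t(s)$ when none is better. The proof of Lemma 2 still applies with $k=K$ and $u$ a multiple of $K$. Applying the stopping test at these $u$ gives the same bound of $3KD/\epsilon$ iterations, with $N$ queries each.

**Inexact critics.** With errors at most $\xi$, adopt the best estimated candidate only if it beats the estimate of $\Phi_t(s)$ by more than $2\xi$. This satisfies (4) with $\delta=4\xi$. If $\xi\le\epsilon/(32H)$, Lemma 2 bounds the Nash gap by the $K$-step potential gain plus $3\epsilon/8$. Stopping when the estimated gain is at most $\epsilon/2$ is therefore correct, and every failed test has true gain above $7\epsilon/16$. The iteration bound changes only by a constant factor.

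**Unknown potential.** Both dynamics use only differences of potentials. With $Z=\Phi_t-\Phi_u$, equation (2) gives
$$q_t(s,\pi_u^{i\to a}(s))-\Phi_t(s)=A^i_{\pi_u}(s,a)+\gamma\,\mathbb E\big[Z(s')\mid s,\pi_u^{i\to a}(s)\big]-Z(s).$$
Moreover, $\Phi_{t+1}-\Phi_t$ is the value of $\pi_{t+1}$ for the state reward $q_t(s,\pi_{t+1}(s))-\Phi_t(s)$. All the required quantities can thus be computed recursively from the agents' own advantages and the transitions.

## 7 CONCLUSION

Pooling the agents' deviations state by state reduces the cost of maximum-gain BR to $O(HD\ell/\epsilon)$ evaluations, which is optimal up to $\ell$ in the model of Section 5.2. Thresholds and stitching give finite-time Nash and welfare guarantees for one-step round robin. We do not know whether the logarithm can be removed, or whether the rate of Theorem 1 is attainable without lookaheads from remembered policies. The lower bound also leaves open the case of exact real-valued answers at randomized policies.

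## A Proofs

### A.1 Proof of Lemma 1

Let $\pi'=(\bar\pi^i,\pi^{-i})$. Each $\pi'(s)$ is a mixture of the distributions $\pi^{i\to a}(s)$, so $\Phi_{\pi'}\le\mathcal T_\pi\Phi_{\pi'}$. By comparison, $\Phi_{\pi'}\le W_\pi$. With (1), this bounds the Nash gap. Taking $\pi'=\pi$ gives $W_\pi\ge\Phi_\pi$.

At each state, choose a maximizer in $(\mathcal T_\pi W_\pi)(s)$. These choices form a product policy whose Bellman equation is solved by $W_\pi$. Thus $W_\pi$ is the potential of a product policy, and $W_\pi-\Phi_\pi\le D$. ∎

### A.2 Proof of Lemma 2

By (3) and (4), $\Phi_{t+1}(s)\ge q_t(s,\pi_{t+1}(s))\ge\Phi_t(s)$. For $u\le t<u+m$, the set $C_t(s)$ contains every $\pi_u^{i\to a}(s)$, so
$$\Phi_{t+1}\ge\mathcal T_{\pi_u}\Phi_t-\delta.$$
If $\Phi_t\ge W_{\pi_u}-b$ for a constant $b$, it follows that $\Phi_{t+1}\ge W_{\pi_u}-\gamma b-\delta$. By induction,
$$\Phi_{u+k}\ge W_{\pi_u}-\gamma^k\|W_{\pi_u}-\Phi_u\|_\infty-H\delta.$$
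Average over $\mu$ and subtract $\Phi_u(\mu)$. ∎

### A.3 Proof of Theorem 1

Telescoping within each residue class modulo $k$ gives
$$\sum_{u\ge0}\big(\Phi_{u+k}(\mu)-\Phi_u(\mu)\big)\le kD, \tag{7}$$
and every summand is nonnegative.

(a) We have $\gamma^KD\le e^{-K/H}D\le\epsilon/4$ and $H\delta\le\epsilon/4$. Lemmas 1 and 2 give
$$\texttt{Nash-gap}(\pi_u)\le\Phi_{u+K}(\mu)-\Phi_u(\mu)+\epsilon/2. \tag{8}$$
By (7), at most $2KD/\epsilon$ indices have a $K$-step gain above $\epsilon/2$. All other iterates are $\epsilon$-Nash. The first of these is identified by iteration $2KD/\epsilon+K\le3KD/\epsilon$.

(b) Sum Lemma 2 over $u<T$ with $k=\lceil H\log T\rceil$. By (7), the total is at most $kD+T\gamma^kD\le D(H\log T+2)$.

If $\mu_{\min}>0$, nonnegativity of $W_{\pi_u}-\Phi_u$ gives $\|W_{\pi_u}-\Phi_u\|_\infty\le G(\pi_u)/\mu_{\min}$. For $k=\lceil H\log(2/\mu_{\min})\rceil$, Lemma 2 then yields $G(\pi_u)\le2(\Phi_{u+k}(\mu)-\Phi_u(\mu))$. Apply (7) again. ∎

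### A.4 Proof of Proposition 1

Each agent has actions $\{0,\dots,T,*\}$. Let $i_t=1+(t\bmod3)$ and $x_0=(0,0,0)$. Obtain $x_{t+1}$ from $x_t$ by adding one to coordinate $i_t$. Give $x_t$ reward $t/(2T)$ for $t\le T$. For $t<T$, let $y_t$ be $x_t$ with coordinate $i_{t+1}$ replaced by $*$, and give it reward $1$. All other profiles have reward $0$.

Fix $t<T$. A profile $x_u$ agrees with $x_t$ outside coordinate $i_t$ only for $u\in\{t,t+1\}$. For these $u$ we have $i_{u+1}\ne i_t$, so agent $i_t$ cannot reach any $y_u$. Its unique best response leads to $x_{t+1}$. Meanwhile, agent $i_{t+1}$ could gain at least $1/2$ by moving from $x_t$ to $y_t$. ∎

### A.5 Proof of Theorem 2

Schedule (5) satisfies
$$c_{r+1}=c_r-\tau_r=\gamma c_r+2\tau_r,\qquad c_R=\frac\epsilon2,\qquad c_0\ge2D,\qquad\tau_r\ge\frac\epsilon{6H}. \tag{9}$$

**Step 1: One round.** Between consecutive evaluations, at most one agent moves at each state. By (2) and (3), the potential never decreases at any state. Also,
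$$\text{if someone moves at $s$ in round $r$, then }\ \Phi_{r+1}(s)>\Phi_r(s)+\tau_r. \tag{10}$$

Suppose nobody moves at $s$ in round $r$. Each agent $i$ was then ineligible at $s$ under some policy $\pi'$ with $\pi'(s)=\pi_r(s)$ and $\Phi_r\le\Phi_{\pi'}\le\Phi_{r+1}$. For all $a\in\mathcal A^i$,
$$q_r(s,\pi_r^{i\to a}(s))\le q_{\Phi_{\pi'}}(s,\pi_r^{i\to a}(s))\le\Phi_{\pi'}(s)+2\tau_r.$$
Therefore, in this case,
$$(\mathcal T_{\pi_r}\Phi_r)(s)\le\Phi_{r+1}(s)+2\tau_r. \tag{11}$$

Each epoch that does not stop raises $\Phi(\mu)$ by more than $\epsilon^2/(12HD)$. Hence there are at most $\lceil12HD^2/\epsilon^2\rceil$ epochs. Consider the last one.

**Step 2: Deviations from the stitched policy.** Put $U(s)=\min_{0\le r\le R}(\Phi_r(s)+c_r)$, and fix $s$. Since $c_0>D+c_R$, we have $r(s)\ge1$. Let $r=r(s)-1$.

If someone moved at $s$ in round $r$, then (9) and (10) would give $\Phi_{r+1}(s)+c_{r+1}>\Phi_r(s)+c_r$, contradicting the choice of $r(s)$. So nobody moved, $\hat\pi(s)=\pi_r(s)$, and (11) applies.

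The inequality $U\le\Phi_r+c_r$ holds at every state. Consequently,
$$(\mathcal T_{\hat\pi}U)(s)=(\mathcal T_{\pi_r}U)(s)\le(\mathcal T_{\pi_r}\Phi_r)(s)+\gamma c_r\le\Phi_{r+1}(s)+2\tau_r+\gamma c_r=U(s).$$
As $s$ was arbitrary, comparison gives
$$W_{\hat\pi}\le U\le\Phi_R+\epsilon/2. \tag{12}$$

**Step 3: The value of the stitched policy.** Let $X$ be the set of states at which someone moved during the epoch. The policies $\pi_0$, $\pi_R$ and $\hat\pi$ agree outside $X$. Start from $\mu$, and let $\theta$ be the first time the state lies in $X$. The law of the trajectory up to arrival in $X$ is the same for all three policies. For any two of them,
$$\Phi_\pi(\mu)-\Phi_{\pi'}(\mu)=\mathbb E\big[\mathbf 1_{\theta<\infty}\,\gamma^\theta\big(\Phi_\pi(s_\theta)-\Phi_{\pi'}(s_\theta)\big)\big].$$

Put $h=\mathbb E[\mathbf 1_{\theta<\infty}\gamma^\theta]$. By (9) and (10), $\Phi_R-\Phi_0\ge\epsilon/(6H)$ on $X$. The stopping condition therefore gives
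$$\frac{h\epsilon}{6H}\le\Phi_R(\mu)-\Phi_0(\mu)\le\frac{\epsilon^2}{12HD},$$
so $h\le\epsilon/(2D)$. It follows that $\Phi_R(\mu)-\Phi_{\hat\pi}(\mu)\le hD\le\epsilon/2$. Together with (12), this gives $G(\hat\pi)\le\epsilon$. Lemma 1 completes the proof. ∎

### A.6 Proof of Theorem 3

Rescale rewards so that $D=1$. Shrinking $\xi$ accordingly, we may assume $\xi\le1$. Set
$$M=\Big\lfloor\frac1{128\epsilon}\Big\rfloor,\qquad L=\Big\lfloor\frac H2\Big\rfloor,\qquad\zeta=\frac\xi{2H^2}.$$
Then $M,L\ge1$, $\gamma^L\ge1-L/H\ge1/2$, and $M(L+1)\ge2^{-9}H/\epsilon$.

**Step 1: A random game.** There are two absorbing states, $J_0$ and $\bot$. The shared reward is $1-\gamma$ at $J_0$ and zero elsewhere, and $\phi$ is this reward. For $j=1,\dots,M$, *stage* $j$ consists of a *junction* $J_j$ and *corridor states* $(j,i,h)$, where $1\le i<N$ and $1\le h\le L$. We write $(j,i,0)$ for $J_{j-1}$.

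Each agent has $n=\lceil24N|\mathcal S|(2B+1)/\zeta\rceil$ actions. Each nonabsorbing state $s$ has a *key* $k_s\in[n]$. Junction $J_j$ also has a second key $k'_j\in[n]$ and an *owner* $o_j\in[N-1]$. All these variables are independent and uniform. The owner of $(j,i,h)$ is agent $i$.

If the owner of a nonabsorbing state $s$ does not play $k_s$, the next state is $\bot$. If it does, the transitions are as follows.

- From $(j,i,h)$, the next state is $(j,i,h-1)$.
- From $J_j$, the next state is $J_0$ if agent $N$ plays $k'_j$, and $(j,o_j,L)$ otherwise.

Let $\mu$ be the average of the uniform distributions on $\{J_1,\dots,J_M\}$ and on $\mathcal S$.

**Step 2: An $\epsilon$-Nash policy must play the last key.** Let $\pi$ be $\epsilon$-Nash. At $J_j$, let $p_j$ and $p'_j$ be the probabilities that the owner and agent $N$ play their respective keys. Then
$$\Phi_\pi(J_j)=\gamma p_j\big[p'_j+(1-p'_j)\Phi_\pi(j,o_j,L)\big].$$
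By this formula and the corridor transitions, making an agent play its keys lowers no state's value. Since $\mu(J_j)\ge1/(2M)$, such a deviation can raise the value of $J_j$ by at most $2M\epsilon\le1/64$.

We show by induction that $\Phi_\pi(J_j)\ge1/4$. This holds for $j=0$. Suppose it holds for $j-1$. By playing all its keys in stage $j$, the owner $o_j$ obtains at $J_j$ a value $z\ge\gamma^{L+1}/4\ge1/16$. The value before this deviation is at most $p_jz$. Hence $(1-p_j)z\le1/64$, and $p_j\ge3/4$. By playing $k'_j$, agent $N$ obtains $\gamma p_j\ge3/8$ at $J_j$. Thus $\Phi_\pi(J_j)\ge3/8-1/64\ge1/4$.

In particular, $p_M\ge3/4$.

**Step 3: A simulated oracle.** The simulator maintains a set $O$ of *open* states, initially $\{J_0,\bot\}$. Other states are *closed*. Let $\Gamma_O$ be the game in which every closed state leads directly to $\bot$. It depends only on the keys and owners of open states.

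When a batch arrives, let $J_j$ be the first closed junction, if there is one. For each distinct agent $i<N$ named in the batch, the simulator does one of two things.

- If some $(j,i,h)$ is closed, it opens the one with the least $h$.
- Otherwise, it *tests* whether $o_j=i$.

If a test succeeds, all of stage $j$ is opened. Call the resulting set $O'$. Query $(\pi,\rho,i)$ is answered with the value $v$ and visitation measure of $\pi$ in $\Gamma_O$, and with the lookaheads of $v$ under the transitions of $\Gamma_{O'}$.

Call a policy *blind* if, at each closed state, every agent gives each key of that state probability at most $\zeta$. We claim that the answer is $\xi$-accurate if $\pi$ and $\rho$ are blind before the batch.

Couple the trajectories of $\pi$ in the true game and in $\Gamma_O$. They separate by time $t$ with probability at most $t\zeta$. Visitation measures therefore differ by at most $\sum_t\gamma^tt\zeta\le H^2\zeta$, and values by at most $H\zeta$. So replacing $\Phi_\pi$ by $v$ in a true lookahead costs at most $H\zeta$.

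At states in $O'$, the simulator uses the true transitions. At a state $s\notin O'$, it returns lookahead zero. The lookahead of $v$ under the true transitions is then at most $\zeta$, because $v$ vanishes at $\bot$ and outside $O$, and one of three cases applies.

- Agent $i$ does not own $s$. Then the next state is $\bot$ with probability at least $1-\zeta$.
- Agent $i$ owns the corridor state $s$. Its key leads to a state outside $O$, since otherwise $s$ would just have been opened.
- Agent $i$ owns the junction $s=J_{j'}$. Then $J_0$ is reached with probability at most $\zeta$. The state $(j',i,L)$ is outside $O$, since otherwise the test would have succeeded.

The lookahead error is at most $(H+1)\zeta\le\xi$, which proves the claim.

In the simulated interaction, the keys of closed states remain independent and uniform given the transcript. A distribution has at most $1/\zeta$ entries above $\zeta$. Each submitted policy thus fails to be blind with probability at most $2N|\mathcal S|/(\zeta n)$. Including the output, there are at most $2B+1$ such policies. With probability at least $11/12$, all are blind when submitted.

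The actual oracle returns the simulated answer when it is $\xi$-accurate, and the exact answer otherwise. On the event just described, the actual and simulated runs coincide. If $J_M$ is still closed at the end, the output then has $p_M\le\zeta<3/4$ and is not $\epsilon$-Nash.

**Step 4: The cost of opening $J_M$.** In the simulated run, each stage needs $L$ batches to open its owner's corridor and one more for the test. So $J_M$ stays closed if there are fewer than $M(L+1)$ iterations.

For the query bound, call stage $j$ *lucky* if it is opened with at most $(N-1)/8$ distinct agents tested. Fix the algorithm's coins, all keys, and all owners except $o_j$. Until a test in stage $j$ succeeds, the run agrees with the run in which all those tests fail. That run does not depend on $o_j$. Order the agents by their first stage-$j$ test in it, breaking ties by index and placing untested agents last. Stage $j$ can be lucky only if the position of $o_j$ is at most $(N-1)/8$, which has probability at most $1/8$.

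By Markov's inequality, with probability at least $3/4$ fewer than $M/2$ stages are lucky. Every agent tested in a stage was named in at least $L+1$ queries during that stage. On this event, opening $J_M$ takes more than
$$\frac M2\cdot\frac{N-1}8\cdot(L+1)\ge2^{-14}\frac{NH}\epsilon$$
queries.

Under either hypothesis, the success probability is at most $1/4+1/12=1/3$. Averaging over the keys and owners yields a fixed game with this bound.

Finally, a blind deterministic policy gives the keys of closed states probability zero. For such queries all the errors in Step 3 vanish, so the same argument applies to the exact oracle. ∎

### A.7 Proof of Theorem 4

Apply smoothness with $\bar\pi$ optimal and average over $\mu$. For every $\pi$,
$$N\cdot\texttt{Nash-gap}(\pi)\ge\alpha V^*-(1+\beta)V_\pi(\mu). \tag{13}$$
Part (a) follows from Theorem 1(b). By (13), every poor policy has Nash gap greater than $\epsilon_\sigma$, which proves (c). Since Nash gaps are at most $D$, it also shows that no policy is poor when $\epsilon_\sigma>D$.

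For (b), let $K=\lceil H\log(4D/\epsilon_\sigma)\rceil$. By (8), a poor iterate $\pi_u$ satisfies $\Phi_{u+K}(\mu)-\Phi_u(\mu)>\epsilon_\sigma/2$. If $\pi_u$ is the $j$th poor iterate in its residue class modulo $K$, then monotonicity and $\Phi_0(\mu)\ge0$ give
$$(j-1)\frac{\epsilon_\sigma}2\le\Phi_u(\mu)\le V_{\pi_u}(\mu)<w.$$
Hence $j\le\lceil2w/\epsilon_\sigma\rceil=\lceil2N/(\sigma(1+\beta))\rceil$. Summing over the $K$ residue classes completes the proof. ∎
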